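\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\D}{\mathcal D_T}
\newcommand{\Err}{\mathcal E_T}
\newcommand{\B}{\mathfrak B_\delta}
\newcommand{\ee}{\mathrm e}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{A Short Proof of the Minimax Optimality of Shampoo\\
under Squared Path Variation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sarkar, Mandal and Wells proved a high-probability bound on the average tracking error of Matrix--Shampoo and showed that, after tuning, it is minimax optimal under a squared path-variation budget. We give short, self-contained proofs of both theorems. For the upper bound, one change of variables turns the projected momentum iteration into a contraction with martingale noise. Drift, preconditioning and bias correction then enter as additive errors. For the lower bound, a count of wrong signs and the Cauchy--Schwarz inequality replace the packing construction and Fano's inequality. The original dependence on every parameter is recovered. In addition, the stepsize range is wider by a constant factor, the tuning is explicit, and the lower bound holds with probability tending to one.
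\end{abstract}

\section{Introduction}

Let $\mathcal W\subset\R^{m\times n}$ be compact and convex. We consider the problem of following the moving minimizer
\begin{equation}
\tag{Opt}\label{eq:opt}
W_t^\star\in\argmin_{W\in\mathcal W}\ \E_{X\sim\Pi_t}[g(W,X)],
\qquad t=1,2,\ldots,
\end{equation}
from one stochastic gradient per round, when the sampling law $\Pi_t$ changes with time.

Shampoo \cite{GKS} rescales a matrix gradient on both sides by inverse roots of second-moment matrices. Sarkar, Mandal and Wells \cite{SMW} analyze a projected version with momentum, bias correction and a ridge on problem \eqref{eq:opt}. Their Theorem~1 bounds its average squared tracking error with high probability. Their Theorem~2 shows that a suitable tuning attains the minimax rate
\begin{equation}\label{eq:rate}
r_T^\star:=\frac{\sigma^{4/3}\D^{1/3}}{\mu^{4/3}T^{1/3}},
\end{equation}
where $\sigma$ is the noise level, $\mu$ the curvature, and $\D$ a budget for the sum of the squared movements of $W_t^\star$.

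The tracking proof in \cite{SMW} draws on ten lemmas and a corollary. It sums by parts and then estimates the accumulated energy of the momentum. This calls for a weighted Hardy inequality and a separate concentration bound for the filtered noise, while the preconditioner is handled by Riesz--Thorin interpolation. For stochastic gradient descent (SGD), by contrast, tracking bounds come from a one-step contraction \cite{CDH}. So we ask: \textit{does a one-step contraction survive the combination of momentum, projection and a nonpredictable preconditioner?} We show that it does, and that it yields the whole bound.

\subsection{Our Contributions}

\begin{enumerate}
\item \textbf{Tracking by a single contraction.}
We split the error into the displacement stored in the momentum and a remainder. The remainder takes a plain SGD step, and projection can only reduce its norm (Lemma~\ref{lem:projection}). The two parts contract jointly, so one supermartingale controls them (Lemma~\ref{lem:contraction}). We need no summation by parts, Hardy inequality, interpolation or filtered-noise estimate. The result, Theorem~\ref{thm:tracking}, implies \cite[Theorem~1]{SMW}.

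\item \textbf{Minimax optimality without a packing.}
We compare every hard instance with one motionless instance, under which the output of an algorithm carries no information about the hidden signs. A second moment of the likelihood ratio transfers this conclusion to the hard instances. The matching upper bound is a substitution into Theorem~\ref{thm:tracking}. Together they give Theorem~\ref{thm:minimax}, which contains \cite[Theorem~2]{SMW}.
\end{enumerate}

\subsection{Related Work}

The model and the two theorems are due to \cite{SMW}, whose proof is the only earlier one we know. We keep three of its ingredients and prove them again where they are used: the eigenvalue estimate for the preconditioner, the use of moments of order $\log(1/\delta)$ for the error terms, and a Gaussian location experiment built from signed bumps. Tracking bounds for momentum SGD and Adam appear in \cite{SHW,SSHW}. For scalar quadratic losses the problem is online forecasting over a discrete Sobolev ball, which was studied in \cite{BW}.

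Shifting the iterate along the momentum is a standard device for unconstrained problems \cite{GFJ,YLL}, as are Lyapunov functions built on the shifted iterate \cite{LGY,TYZZ}. The shift was carried over to the projected heavy-ball method in \cite{RACKL,TLWT}, where the momentum is the previous displacement of the iterate. Here it is an average of gradients, and the two notions differ once the projection is active. For gradient averages, Alacaoglu et al.\ \cite{AMMC} use a telescoping identity and two consequences of nonexpansiveness; the argument of \cite{SMW} is of this type. Our Lemma~\ref{lem:projection} combines the same two consequences into one inequality for the shifted iterate.

Absorbing the variance of a martingale into a contraction follows \cite{HLPR,CDH}, and the sub-Gaussian calculation we use is the textbook one \cite[Section~2.5]{V}. The hypercube of signs in the lower bound is Assouad's \cite{A}. Replacing packings by small-ball probabilities is the approach of \cite{DW,CGZ}, and moments of the likelihood ratio are used for strong converses in \cite{VJ}.

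\section{Preliminaries}

We identify a matrix with its columnwise vectorization in $\R^d$, $d=mn$, so that $\norm\cdot$ is both the Frobenius and the Euclidean norm. In vector form, $W_t$, $W_t^\star$ and $\mathcal W$ are written $\theta_t$, $\theta_t^\star$ and $\Theta$. The set $\Theta$ has diameter $D$ and nonempty interior, and $\Pi_\Theta$ is the Euclidean projection onto it. For a random vector $Y$, put $\norm Y_{L^k}:=(\E\norm Y^k)^{1/k}$. The symbol $\lesssim$ hides only universal constants.

We use two classical tail bounds. \emph{Ville's inequality} says that a nonnegative supermartingale started at $1$ ever reaches $\ee^\ell$ with probability at most $\ee^{-\ell}$. \emph{Hoeffding's inequality} gives $\Pp\{\mathrm{Bin}(J,1/2)\le J/4\}\le\ee^{-J/8}$.

\subsection{Problem Setup}

The setting is that of \cite{SMW}. The data $X_t$ are adapted to a filtration $(\F_t)_{t\ge0}$, and $\Pi_t$ is the law of $X_t$ given $\F_{t-1}$. Write $\E_{t-1}:=\E[\,\cdot\mid\F_{t-1}]$ and $h_t(\theta):=\E_{t-1}\nabla g(\theta,X_t)$. The observed gradient is the matrix $\mathsf G_t:=\nabla g(W_t,X_t)$, with vector form
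\[
g_t=h_t(\theta_t)+\xi_t .
\]

\begin{assumption}[Predictability]\label{as:predictable}
The points $\theta_t$ and $\theta_t^\star$ are $\F_{t-1}$-measurable. The minimizer $\theta_t^\star$ is interior to $\Theta$ and satisfies the first-order condition $h_t(\theta_t^\star)=0$.
\end{assumption}

\begin{assumption}[Lipschitz, strongly monotone mean gradient]\label{as:gradient}
For some $0<\mu\le L$, almost surely, for all $t$ and all $x,y\in\Theta$,
\[
\norm{h_t(x)-h_t(y)}\le L\norm{x-y},
\qquad
\ip{h_t(x)-h_t(y)}{x-y}\ge\mu\norm{x-y}^2 .
\]
\end{assumption}

\begin{assumption}[Sub-Gaussian noise]\label{as:noise}
For some $\sigma>0$ and all $t$, $\E_{t-1}\xi_t=0$ and $\E_{t-1}\exp(\norm{\xi_t}^2/\sigma^2)\le2$.
\end{assumption}

\begin{assumption}[Squared path variation]\label{as:path}
Almost surely, $\sum_{t=1}^T\norm{\theta_{t+1}^\star-\theta_t^\star}^2\le\D$.
\end{assumption}

Matrix--Shampoo \cite[Algorithm~1]{SMW} has a stepsize $\alpha>0$, a ridge $\varepsilon>0$ and memory parameters $\beta_1,\beta_2\in[0,1)$. We write $\beta:=\beta_1$. Starting from $\theta_1\in\Theta$ and $p_0=0$, it computes
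\begin{equation}\label{eq:shampoo}
p_t=\beta p_{t-1}+(1-\beta)g_t,
\qquad
\nu_t=\frac{p_t}{1-\beta^t},
\qquad
\theta_{t+1}=\Pi_\Theta(\theta_t-\alpha Q_t\nu_t),
\end{equation}
where $Q_t=(I_n+D_t^R/\varepsilon)^{-1/4}\otimes(I_m+D_t^L/\varepsilon)^{-1/4}$ and
\[
(D_t^L,D_t^R)=\sum_{j=1}^t\frac{(1-\beta_2)\beta_2^{t-j}}{1-\beta_2^t}
\bigl(\mathsf G_j\mathsf G_j^{\mathsf T},\ \mathsf G_j^{\mathsf T}\mathsf G_j\bigr).
\]
The weights in the last sum add up to one. Likewise, $\nu_t$ is a convex combination of $g_1,\ldots,g_t$.

\section{Main Results}

For $\delta\in(0,1)$, put
\[
\Err:=\frac1T\sum_{t=1}^T\norm{W_t-W_t^\star}^2,
\qquad
c_\beta:=\frac\beta{1-\beta},
\qquad
\ell:=\log\frac4\delta,
\qquad
\B:=LD+\sigma\sqrt\ell .
\]

\begin{theorem}[High-probability tracking]\label{thm:tracking}
Let Assumptions~\ref{as:predictable}--\ref{as:path} hold and let $0<\alpha\le\mu(1-\beta)/(10L^2)$. For every $T\ge1$, $\varepsilon>0$ and $\delta\in(0,1)$, the iterates \eqref{eq:shampoo} satisfy, with probability at least $1-\delta$,
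\begin{equation}\label{eq:tracking}
\Err\lesssim
\underbrace{\frac{\norm{W_1-W_1^\star}^2}{\mu\alpha T}}_{\text{initialization}}
+\underbrace{\frac{\D}{\mu^2\alpha^2T}}_{\text{drift}}
+\underbrace{\frac{\alpha\sigma^2}{\mu}+\frac{\sigma^2\ell}{\mu^2T}}_{\text{noise}}
+\underbrace{\frac{\alpha c_\beta^2\B^2}{\mu T}}_{\text{bias correction}}
+\underbrace{\frac{\B^6}{\mu^2\varepsilon^2}}_{\text{preconditioner}} .
\end{equation}
\end{theorem}

The bound of \cite{SMW} is stated for $\alpha<\mu(1-\beta)/(384L^2)$. It involves three further quantities, which up to universal factors are
\begin{gather*}
K_{\beta,\varepsilon}:=4c_\beta\sqrt{\kappa_\varepsilon}+\frac2{1-\beta}+2\kappa_\varepsilon,
\qquad
\mathfrak G_\delta:=(LD)^6+\sigma^6\ell^3,\\
\mathfrak Z_{T,\beta,\delta}:=\frac{\sigma^2}{T(1-\beta^2)}
\left\{\sum_{t=1}^T\Bigl(\frac{1-\beta}{1-\beta^t}\Bigr)^2+\ell+\frac{\beta^2\ell}{1-\beta^2}\right\}.
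\end{gather*}
There $\kappa_\varepsilon\in(0,1]$ is computed from lower bounds on the spectra of $D_t^L$ and $D_t^R$. We recover that bound whatever the value of $\kappa_\varepsilon$.

\begin{corollary}[Theorem~1 of \cite{SMW}]\label{cor:original}
Under the hypotheses of Theorem~\ref{thm:tracking}, with probability at least $1-\delta$,
\begin{align*}
\Err\lesssim{}&
\frac{\norm{W_1-W_1^\star}^2}{\mu\alpha T}
+\frac{\D}{\mu^2\alpha^2T}
+\frac{\beta^2}{1-\beta}\frac{\D}{\mu\alpha T}
+\frac\alpha\mu K_{\beta,\varepsilon}\mathfrak Z_{T,\beta,\delta}\\
&+\frac{\sigma^2}{\mu^2T}\log\frac8\delta
+\frac{c_\beta D\B}{\mu T}
+\frac{\mathfrak G_\delta}{\mu^2\varepsilon^2}.
\end{align*}
\end{corollary}

Now fix $\mu,L,\sigma$ and $\mathcal W$, and let $\mathcal M_T$ be the class of problems that satisfy Assumptions~\ref{as:predictable}--\ref{as:path}. A causal procedure $\mathcal A$ chooses $W_t$ from its observations before round $t$ and an independent random seed. The minimax radius is
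\[
\mathfrak R_{T,\delta}:=\inf_{\mathcal A}\inf\Bigl\{q\ge0:\ \sup_{P\in\mathcal M_T}\Pp_P(\Err>q)\le\delta\Bigr\}.
\]

\begin{theorem}[Minimax optimality]\label{thm:minimax}
Suppose that $c_-T^{-1/2}\le\D\le c_+T$ for fixed $c_-,c_+>0$. Fix $\delta\in(0,1)$ and $\bar\beta\in[0,1)$, and let $r_T^\star$ be as in \eqref{eq:rate}. There are $c_1,c_2>0$, independent of $T$, with the following properties.
\begin{enumerate}[label=(\roman*)]
\item As $T\to\infty$, \ $\inf_{\mathcal A}\sup_{P\in\mathcal M_T}\Pp_P(\Err\ge c_1r_T^\star)\to1$.
\item For all large $T$, all $\beta_1\le\bar\beta$ and all $\beta_2$, Matrix--Shampoo with
\[
\alpha_\star:=\min\left\{\Bigl(\frac{\D}{\mu\sigma^2T}\Bigr)^{1/3},\ \frac{\mu(1-\bar\beta)}{10L^2}\right\},
\qquad
\varepsilon_\star:=\frac{\B^3}{\mu\sqrt{r_T^\star}}
\]
satisfies $\sup_{P\in\mathcal M_T}\Pp_P(\Err\ge c_2r_T^\star)\le\delta$.
\end{enumerate}
Hence $c_1r_T^\star\le\mathfrak R_{T,\delta}\le c_2r_T^\star$ for all large $T$. If moreover
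\begin{equation}\label{eq:strict}
\D\sqrt T\to\infty\qquad\text{and}\qquad \D/T\to0,
\end{equation}
then $c_1$ and $c_2$ can be taken to be universal constants.
\end{theorem}

Theorem~2 of \cite{SMW} asserts (i) with probability at least $1/2$, and the other conclusions for $\delta<1/2$ and some tuning. It also assumes that $\mathcal W$ contains a segment, which is automatic because $\mathcal W$ has an interior point.

\section{Conclusion}

In suitable coordinates, Matrix--Shampoo is a noisy contraction with two additive errors. Drift and preconditioning are paid for through a sum of squares, and bias correction through a convergent sum. This is enough for the tracking bound and the minimax upper bound of \cite{SMW}. The preconditioner is used only through the estimate \eqref{eq:spectral}, so both results hold for any matrices $Q_t$ that satisfy it, including the identity. The burn-in and nonconvex theorems of \cite{SMW} are separate results and are not treated here.

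\appendix

\section{Appendix}

Throughout, $e_t:=\theta_t-\theta_t^\star$, and $\sum_t$ means $\sum_{t=1}^T$.

\subsection{Proof of Theorem~\ref{thm:tracking}}

\begin{lemma}[Projecting partway through a step]\label{lem:projection}
For $\theta,\theta^\star\in\Theta$, $v\in\R^d$ and $c\ge0$,
\[
\norm{\Pi_\Theta(\theta-v)-cv-\theta^\star}\le\norm{\theta-(1+c)v-\theta^\star}.
\]
\end{lemma}

\begin{proof}
Let $x:=\theta-v$ and $x':=\Pi_\Theta(x)$. The projection is nonexpansive and fixes $\theta^\star$ and $\theta$, so $\norm{x'-\theta^\star}\le\norm{x-\theta^\star}$ and $\norm{x'-\theta}\le\norm v$. The second inequality gives $\ip{x'-x}{v}=\ip{x'-\theta}{v}+\norm v^2\ge0$. Therefore
\[
\norm{x'-cv-\theta^\star}^2-\norm{x-cv-\theta^\star}^2
=\norm{x'-\theta^\star}^2-\norm{x-\theta^\star}^2-2c\ip{x'-x}{v}\le0 .
\qedhere
\]
\end{proof}

\begin{lemma}[Noisy contraction]\label{lem:contraction}
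Let $0<\gamma\le1/2$ and $s,\ell>0$. Suppose that random vectors $Z_t,\bar Z_t,\zeta_t$ and random numbers $\rho_t,\eta_t\ge0$ satisfy, for $1\le t\le T$,
\[
\norm{Z_{t+1}}\le\norm{\bar Z_t+\zeta_t}+\rho_t+\eta_t,
\qquad
\norm{\bar Z_t}^2\le(1-2\gamma)\norm{Z_t}^2 .
\]
Suppose also that $\bar Z_t$ is $\F_{t-1}$-measurable, $\zeta_t$ is $\F_t$-measurable, $\E_{t-1}\zeta_t=0$ and $\E_{t-1}\exp(\norm{\zeta_t}^2/s^2)\le2$. Then, with probability at least $1-\ee^{-\ell}$,
\[
\gamma\sum_t\norm{Z_t}^2\le
2\norm{Z_1}^2+2s^2\Bigl(T+\frac{8\ell}\gamma\Bigr)
+\frac8\gamma\sum_t\rho_t^2+8\Bigl(\sum_t\eta_t\Bigr)^2 .
\]
\end{lemma}

\begin{proof}
By scaling, take $s=1$. Every $\F_{t-1}$-measurable vector $v$ satisfies $\E_{t-1}\ee^{\ip v{\zeta_t}}\le\ee^{\norm v^2}$. Indeed, if $\norm v\le1$, then $\ee^u\le u+\ee^{u^2}$ and Jensen's inequality give the bound $2^{\norm v^2}$. If $\norm v>1$, then $2\ip v{\zeta_t}\le\norm v^2+\norm{\zeta_t}^2$ gives the bound $\sqrt2\,\ee^{\norm v^2/2}$. With $\lambda:=\gamma/8$, Cauchy--Schwarz and Jensen now yield
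\[
\E_{t-1}\ee^{2\lambda\ip{\bar Z_t}{\zeta_t}+\lambda\norm{\zeta_t}^2}
\le\bigl(\ee^{16\lambda^2\norm{\bar Z_t}^2}\,2^{2\lambda}\bigr)^{1/2}
\le\ee^{\lambda(\gamma\norm{\bar Z_t}^2+1)} .
\]
So $\exp\bigl(\lambda\sum_{t\le k}\{\norm{\bar Z_t+\zeta_t}^2-(1+\gamma)\norm{\bar Z_t}^2-1\}\bigr)$ is a supermartingale in $k$. By Ville's inequality and $(1+\gamma)(1-2\gamma)\le1-\gamma$, with probability at least $1-\ee^{-\ell}$,
\begin{equation}\label{eq:ville}
\sum_{t\le k}\norm{\bar Z_t+\zeta_t}^2\le(1-\gamma)\sum_{t\le k}\norm{Z_t}^2+T+\frac{8\ell}\gamma
\qquad\text{for all }k\le T .
\end{equation}

The rest is deterministic. For nonnegative numbers, $z\le a+b$ implies $z^2\le(z^2+a^2)/2+zb$, that is, $z^2\le a^2+2zb$. Hence
\[
\norm{Z_{t+1}}^2\le\norm{\bar Z_t+\zeta_t}^2+2\norm{Z_{t+1}}(\rho_t+\eta_t).
\]
Summing over $t\le k$ and using \eqref{eq:ville}, we get
\[
S:=\max_{k\le T}\Bigl\{\norm{Z_{k+1}}^2+\gamma\sum_{t\le k}\norm{Z_t}^2\Bigr\}
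\le\norm{Z_1}^2+T+\frac{8\ell}\gamma+2\sum_t\norm{Z_{t+1}}(\rho_t+\eta_t).
\]
By the definition of $S$, we have $\gamma\sum_t\norm{Z_{t+1}}^2\le S$ and $\norm{Z_{t+1}}^2\le S$ for each $t$. The last term is therefore at most
\[
2\Bigl(\frac S\gamma\sum_t\rho_t^2\Bigr)^{1/2}+2\sqrt S\sum_t\eta_t
\le\frac S2+\frac4\gamma\sum_t\rho_t^2+4\Bigl(\sum_t\eta_t\Bigr)^2 .
\]
Moving $S/2$ to the left proves the lemma.
\end{proof}

The lemma does not require $\rho_t$ to be predictable. This is why the preconditioner may depend on the current gradient.

\begin{proof}[Proof of Theorem~\ref{thm:tracking}]
\emph{Step 1: change variables.}
Define
\[
q_t:=\alpha c_\beta p_{t-1},
\qquad
y_t:=e_t-q_t,
\qquad
Z_t:=(y_t,q_t)\in\R^{2d}.
\]
These are $\F_{t-1}$-measurable, and $Z_1=(e_1,0)$. The momentum recursion in \eqref{eq:shampoo} gives
\begin{equation}\label{eq:q}
(1+c_\beta)\alpha p_t=q_t+\alpha g_t,
\qquad
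q_{t+1}=\beta(q_t+\alpha g_t).
\end{equation}
Put
\[
\rho_t:=\norm{\theta_{t+1}^\star-\theta_t^\star}+\alpha\norm{(Q_t-I_d)\nu_t},
\qquad
\eta_t:=\alpha\beta^t\norm{\nu_t}.
\]
Since $Q_t\nu_t-p_t=(Q_t-I_d)\nu_t+\beta^t\nu_t$ and $\Pi_\Theta$ is nonexpansive, $e_{t+1}$ lies within $\rho_t+\eta_t$ of $\Pi_\Theta(\theta_t-\alpha p_t)-\theta_t^\star$. Lemma~\ref{lem:projection} with $v=\alpha p_t$ and $c=c_\beta$, followed by \eqref{eq:q}, then shows that
\[
\norm{y_{t+1}}
\le\norm{\Pi_\Theta(\theta_t-\alpha p_t)-c_\beta\alpha p_t-\theta_t^\star}+\rho_t+\eta_t
\le\norm{y_t-\alpha g_t}+\rho_t+\eta_t .
\]
Combining this with the formula for $q_{t+1}$, by the triangle inequality in $\R^2$, gives $\norm{Z_{t+1}}\le\norm{\bar Z_t+\zeta_t}+\rho_t+\eta_t$, where
\[
\bar Z_t:=\bigl(y_t-\alpha h_t(\theta_t),\ \beta(q_t+\alpha h_t(\theta_t))\bigr),
\qquad
\zeta_t:=\alpha(-\xi_t,\ \beta\xi_t).
\]

\medskip\noindent
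\emph{Step 2: the mean step contracts.}
Drop the index $t$ and write $h:=h_t(\theta_t)$. Assumptions~\ref{as:predictable} and~\ref{as:gradient} give $\ip eh\ge\mu\norm e^2$ and $\norm h\le L\norm e$. Expanding with $y=e-q$,
\begin{align*}
\norm{\bar Z}^2-\norm Z^2
&=-(1-\beta^2)\norm q^2-2\alpha\ip eh+(1+\beta^2)\bigl(2\alpha\ip qh+\alpha^2\norm h^2\bigr)\\
&\le-\frac{1-\beta}2\norm q^2-2\mu\alpha\norm e^2+\frac{10\alpha^2L^2}{1-\beta}\norm e^2\\
&\le-\mu\alpha\bigl(5\norm q^2+\norm e^2\bigr).
\end{align*}
The second line uses $4\alpha\norm q\norm h\le\frac{1-\beta}2\norm q^2+\frac{8\alpha^2}{1-\beta}\norm h^2$. The third uses the stepsize condition and its consequence $10\mu\alpha\le1-\beta$. Since $\norm Z^2\le2\norm e^2+3\norm q^2$, we obtain $\norm{\bar Z}^2\le(1-\mu\alpha/2)\norm Z^2$.

Thus Lemma~\ref{lem:contraction} applies with $\gamma=\mu\alpha/4$ and $s^2=2\alpha^2\sigma^2$. As $\norm{e_t}^2\le2\norm{Z_t}^2$, with probability at least $1-\delta/4$,
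\begin{equation}\label{eq:master}
\sum_t\norm{e_t}^2\lesssim
\frac{\norm{e_1}^2}{\mu\alpha}+\frac{\alpha\sigma^2T}\mu+\frac{\sigma^2\ell}{\mu^2}
+\frac{\sum_t\rho_t^2}{\mu^2\alpha^2}+\frac{(\sum_t\eta_t)^2}{\mu\alpha}.
\end{equation}

\medskip\noindent
\emph{Step 3: bound the two error sums.}
The matrices $D_t^L$ and $D_t^R$ are positive semidefinite. Their common trace $u_t$ is a convex combination of $\norm{g_1}^2,\ldots,\norm{g_t}^2$ with deterministic weights. The eigenvalues of the symmetric matrix $Q_t$ therefore lie between $(1+u_t/\varepsilon)^{-1/2}\ge1-u_t/(2\varepsilon)$ and $1$, so
\begin{equation}\label{eq:spectral}
\norm{Q_t-I_d}_{\mathrm{op}}\le\frac{u_t}{2\varepsilon}.
\end{equation}

Let $k:=\lceil\ell\rceil\le2\ell$. From $x^{3k}\le(3k)!\,(\ee^x-1)$ for $x\ge0$ and Assumption~\ref{as:noise}, we get $\norm{\xi_t}_{L^{6k}}\le\sigma\sqrt{3k}$. Hence $\norm{g_t}_{L^{6k}}\le B:=LD+\sigma\sqrt{3k}\le3\B$. Convex combinations preserve norm bounds, so $\norm{\nu_t}_{L^{6k}}\le B$ and $\norm{u_t}_{L^{3k}}\le B^2$. By the inequalities of H\"older and Minkowski,
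\[
\Bigl\|\sum_tu_t^2\norm{\nu_t}^2\Bigr\|_{L^k}\le TB^6,
\qquad
\Bigl\|\sum_t\eta_t\Bigr\|_{L^k}\le\alpha c_\beta B .
\]
By Markov's inequality, each sum exceeds $\ee$ times its bound with probability at most $\ee^{-k}\le\delta/4$. Outside these two events, \eqref{eq:spectral} and Assumption~\ref{as:path} give
\[
\sum_t\rho_t^2\lesssim\D+\frac{\alpha^2T\B^6}{\varepsilon^2},
\qquad
\sum_t\eta_t\lesssim\alpha c_\beta\B .
\]
Insert these in \eqref{eq:master} and divide by $T$. The total failure probability is at most $3\delta/4$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:original}]
Since $\ell\le\log(8/\delta)$ and $\B^6\le32\mathfrak G_\delta$, only the third and fifth terms of \eqref{eq:tracking} need comparison. From $K_{\beta,\varepsilon}\ge2/(1-\beta)$ and $1-\beta^2\le2(1-\beta)$, we have $K_{\beta,\varepsilon}\mathfrak Z_{T,\beta,\delta}\ge\sigma^2(1+c_\beta^2\ell/T)$. The stepsize condition gives $\alpha c_\beta L^2D\le\mu D\le\B$. Hence
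\[
\frac{\alpha\sigma^2}\mu+\frac{\alpha c_\beta^2\B^2}{\mu T}
\le\frac{2\alpha\sigma^2}\mu\Bigl(1+\frac{c_\beta^2\ell}T\Bigr)+\frac{2\alpha c_\beta^2L^2D^2}{\mu T}
\le\frac{2\alpha}\mu K_{\beta,\varepsilon}\mathfrak Z_{T,\beta,\delta}+\frac{2c_\beta D\B}{\mu T}.
\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:minimax}}

\begin{proof}
Write $r:=r_T^\star$. Both bounds use the time scale $\tau:=(\sigma^2T/(\mu^2\D))^{1/3}$, which satisfies
\begin{equation}\label{eq:scale}
\frac{\sigma^2}{\mu^2}=r\tau,
\qquad
\frac{\D}T=\frac r{\tau^2}.
\end{equation}
By the hypothesis on $\D$, we have $\tau=O(\sqrt T)$, and the three quantities
\begin{equation}\label{eq:three}
\tau,\qquad \frac1r,\qquad r^2T=(\sigma/\mu)^{8/3}\bigl(\D\sqrt T\bigr)^{2/3}
\end{equation}
are bounded away from zero. Under \eqref{eq:strict}, all three tend to infinity.

\medskip\noindent\textbf{Lower bound.}

\smallskip\noindent
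\emph{Step 1: the instances.}
Fix a segment $\{W^0+zU:|z|\le R\}$ in the interior of $\mathcal W$, with $\norm U=1$ and $R>0$. Set
\[
N:=\lceil\tau\rceil+1,
\qquad
J:=\lfloor T/N\rfloor,
\qquad
a^2:=\min\Bigl\{\frac{r\tau}{32N},\,R^2\Bigr\}.
\]
Then $J\to\infty$, and $NJ\ge T/2$ for large $T$. For $v\in\{-1,1\}^J$, extended by $v_j:=0$ for $j>J$, let
\[
f_t^v:=a\,v_{\lceil t/N\rceil}\sin(\pi t/N).
\]
The sine vanishes at the end of each block of $N$ rounds, so $|f_{t+1}^v-f_t^v|\le\pi a/N$ for every $t$. By \eqref{eq:scale}, the squared path variation is at most $\pi^2a^2T/N^2\le rT/\tau^2=\D$. Since $N\ge2$, the sum of $(f_t^v)^2$ over each of the first $J$ blocks is $a^2N/2$.

Let $P_v$ be the problem with
\[
g(W,X):=\frac\mu2\norm{W-X}^2,
\qquad
X_t:=W^0+\Bigl(f_t^v+\frac\sigma{2\mu}z_t\Bigr)U,
\]
where the $z_t$ are independent standard normal variables. Its minimizer is the interior point $W_t^\star=W^0+f_t^vU$, and its mean gradient is $\mu(W-W_t^\star)$. Its noise is $-\sigma z_tU/2$, and $\E\ee^{z_t^2/4}=\sqrt2$. So $P_v\in\mathcal M_T$.

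Write $\Pp_v$ for the joint law of $X_1,\ldots,X_T$ and the seed under $P_v$, and $\Pp_0$ for the same law with $f^v$ replaced by $0$. The likelihood ratio $\Lambda_v:=d\Pp_v/d\Pp_0$ is that of a Gaussian shift, so
\begin{equation}\label{eq:ratio}
\E_0\Lambda_v^2
=\exp\Bigl(\frac{4\mu^2}{\sigma^2}\sum_t(f_t^v)^2\Bigr)
=\exp\Bigl(\frac{2a^2NJ}{r\tau}\Bigr)\le\ee^{J/16}.
\end{equation}

\medskip\noindent
\emph{Step 2: count wrong signs.}
Fix a causal procedure. The loss $g$ does not depend on $v$, so $\hat f_t:=\ip{W_t-W^0}U$ is the same function of the data and the seed for every $v$. Define the event
\[
A_v:=\Bigl\{\sum_t(\hat f_t-f_t^v)^2<\frac{a^2NJ}8\Bigr\}.
\]
In problem $P_v$, we have $\Err\ge a^2/16$ outside $A_v$.

Fix the data and the seed. Because $(x-f)^2+(x+f)^2\ge2f^2$, on each block $j\le J$ at least one value of $v_j$ makes the squared error on that block at least $a^2N/2$. Choose one such value and call it wrong. The event $A_v$ requires $v$ to have fewer than $J/4$ wrong coordinates. For uniform $v$, their number is $\mathrm{Bin}(J,1/2)$. Hoeffding's inequality gives the pointwise bound
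\begin{equation}\label{eq:count}
2^{-J}\sum_v\mathbf 1_{A_v}\le\ee^{-J/8}.
\end{equation}

\medskip\noindent
\emph{Step 3: change measure.}
Since $\Pp_v(A_v)=\E_0[\Lambda_v\mathbf 1_{A_v}]$, Cauchy--Schwarz, \eqref{eq:ratio} and \eqref{eq:count} give
\[
2^{-J}\sum_v\Pp_v(A_v)
\le\Bigl(2^{-J}\sum_v\E_0\Lambda_v^2\Bigr)^{1/2}
\Bigl(\E_0\,2^{-J}\sum_v\mathbf 1_{A_v}\Bigr)^{1/2}
\le\ee^{-J/32}.
\]
So some $v$ has $\Pp_v(\Err\ge a^2/16)\ge1-\ee^{-J/32}$. By \eqref{eq:three} and $\tau\le N\le\tau+2$, the ratio $a^2/r=\min\{\tau/(32N),R^2/r\}$ is bounded away from zero. This proves (i). Under \eqref{eq:strict} the ratio tends to $1/32$, and we may take $c_1=1/1024$.

\medskip\noindent\textbf{Matching upper bound.}
The stepsize $\alpha_\star$ is admissible in Theorem~\ref{thm:tracking} for every $\beta\le\bar\beta$. Put
\[
\omega:=\mu\alpha_\star\tau=\min\Bigl\{1,\ \frac{\mu^2(1-\bar\beta)\tau}{10L^2}\Bigr\}.
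\]
Substitute $\alpha_\star$ and $\varepsilon_\star$ in \eqref{eq:tracking}, and use \eqref{eq:scale} and $\norm{e_1}\le D$. For every $P\in\mathcal M_T$, with probability at least $1-\delta$,
\[
\frac{\Err}r\lesssim
\frac{D^2\sigma^2}{\omega\mu^2r^2T}+\frac1{\omega^2}+\omega
+\frac{\sigma^2\ell+\mu\alpha_\star c_{\bar\beta}^2\B^2}{\mu^2rT}+1 .
\]
Here $\mu\alpha_\star\le1$. By \eqref{eq:three}, $\omega$ and $r^2T$ are bounded away from zero, and so $rT\to\infty$. The right side is therefore bounded in $T$, which proves (ii). Under \eqref{eq:strict}, $\omega=1$ for large $T$ and the right side tends to $3$, so $c_2$ can be taken universal. The bounds on $\mathfrak R_{T,\delta}$ follow from (i), (ii) and its definition.
\end{proof}

\end{document}
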